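# Exact conditions on the modified inertial step for split bilevel variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akutsah, Narain, Kasali, Oyewole and Mebawondu solved a split bilevel pseudomonotone variational inequality by a projection and contraction method with the modified inertial step $w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1})$, where the $S_n$ are nonexpansive. Their theorem requires $\theta_n\|x_n-x_{n-1}\|=o(\beta_n)$, where $\beta_n$ is the upper-level step size. Under their assumptions on the problem, we determine when this safeguard can be removed. In dimension at least two, a fixed nonexpansive mapping $S$ admits a constant parameter in $(0,1)$ that gives strong convergence on all problems if and only if $S$ is a gradient. In infinite dimension we also characterize the admissible sequences. A sequence $\{\theta_n\}\subset[0,1]$ works for all nonexpansive mappings exactly when $\theta_n^2$ is negligible relative to $\beta_n$ in an averaged sense. A sequence whose supremum is below an explicit constant works for every fixed nonexpansive gradient exactly when it splits into a part with negligible variation and a part with negligible square. Our convergence theorem contains the safeguarded theorem as a special case.

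*Key words and phrases:* Bilevel variational inequality; Split problem; Modified inertial step; Gradient mapping; Strong convergence.

2020 *Mathematics Subject Classification.* 47H09, 47J20, 47J25, 65K15.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. The variational inequality for an operator $F_1:H_1\to H_1$ asks for $x\in C$ with
$$\langle F_1x,y-x\rangle\ge0\quad\forall\,y\in C.\tag{1.1}$$
Its solution set is denoted by $VI(F_1,C)$. Censor, Gibali and Reich [7] coupled (1.1) with a problem in a second space $H_2$ through a bounded linear operator $A:H_1\to H_2$. Maingé [13] used a strongly monotone operator $F_2$ to select among solutions. Both features appear in the Split Bilevel Variational Inequality Problem (SBVIP) of Minh, Van and Anh [15]: find
$$p\in\Gamma:=\{x\in VI(F_1,C):Ax\in F(T)\}\quad\text{with}\quad\langle F_2p,x-p\rangle\ge0\quad\forall\,x\in\Gamma,\tag{1.2}$$
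where $F(T)$ is the fixed point set of $T:H_2\to H_2$. Related bilevel problems with more general data are treated in [6, 19].

Akutsah et al. [1] proposed a self adaptive method for (1.2). Each iteration begins with the modified inertial step
$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\tag{1.3}$$
where $S_n$ is nonexpansive, and ends with a step of size $\beta_n$ along $-F_2$. Their main result [1, Theorem 4.5] gives strong convergence when $\theta_n$ is truncated during the run so that
$$\theta_n\|x_n-x_{n-1}\|=o(\beta_n).\tag{1.4}$$

**Remark 1.1.** Rules like (1.4) are common in strong convergence theorems; see, for instance, [18]. They let the proof treat the whole inertial term as a small error. As a result, the choice of $S_n$ plays no role in the analysis, and nothing is learned about parameters $\theta_n$ that are not truncated.

More is known when $S_n=I$. Alvarez and Attouch [2] obtained weak convergence of the inertial proximal method for nondecreasing parameters with supremum below $1/3$. Attouch and Cabot [4] and Maulén, Fierro and Peypouquet [14] related the permitted inertia to the relaxation. Strong convergence is available for quasi-contractions [9, 14], or after additional projections onto half-spaces [3]. Morin, Banert and Giselsson [16] proved weak convergence with a nonlinear momentum term, which in their method compensates for a matching nonlinear kernel in the resolvent.

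**Remark 1.2.** These results do not cover (1.3) with a freely chosen mapping. To our knowledge, no necessary and sufficient conditions for this step have been given.

We obtain such conditions under the assumptions of [1] on the problem. Call a choice of $\theta_n$ and $S_n$ *admissible* if the method without truncation converges strongly on every such problem from all starting points (Definition 5.1). Call a nonnegative sequence $\{\delta_n\}$ *negligible* if
$$\sup_{m\le n}\ \sum_{k=m}^n(\delta_k-\eta\beta_k)<\infty\quad\text{for every }\eta>0.\tag{1.5}$$
Let $\theta^*\in(0,1)$ be the constant in (3.2), which depends only on two relaxation parameters. We prove the following.

1. Let $\dim H_1\ge2$ and $S_n=S$. If $S$ is a gradient, every constant parameter in $(0,\theta^*)$ is admissible. Otherwise no constant parameter in $(0,1)$ is admissible. Moreover, all sequences in some interval $[0,\theta_0]$, $\theta_0>0$, are admissible if and only if $S$ is a multiple of the identity plus a constant.
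2. Let $\dim H_1=\infty$. A sequence $\{\theta_n\}\subset[0,1]$ is admissible for all nonexpansive $S_n$ if and only if $\{\theta_n^2\}$ is negligible.
3. Let $\dim H_1=\infty$ and $0<\theta<\theta^*$. A sequence $\{\theta_n\}\subset[0,\theta]$ is admissible for every fixed nonexpansive gradient $S$ if and only if
$$\big\{(\theta_n-\tau_n)^2+|\tau_{n+1}-\tau_n|\big\}\ \text{ is negligible for some }\{\tau_n\}\subset[0,\theta].\tag{1.6}$$

All the convergence assertions follow from Theorem 4.4, which also contains [1, Theorem 4.5].

Section 2 collects definitions and lemmas, and Section 3 states the method. Section 4 proves convergence. Section 5 constructs the examples that establish necessity, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $\operatorname{Lip}(B)$ is the least Lipschitz constant of a mapping $B$. We fix $\{\beta_n\}\subset(0,1)$ with $\beta_n\to0$ and $\sum\beta_n=\infty$.

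Negligible sequences are bounded, and they are closed under sums and positive multiples. A nonnegative sequence is negligible if it is summable, is $o(\beta_n)$, or is bounded above by a negligible sequence.

**Definition 2.1.** A mapping $B:H\to H$ is

(a) *pseudomonotone* if $\langle By,x-y\rangle\ge0$ implies $\langle Bx,x-y\rangle\ge0$ for all $x,y\in H$;

(b) *$\alpha$-strongly monotone*, with $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$;

(c) *directed* if $F(B)\ne\emptyset$ and $\|x-Bx\|^2\le\langle x-z,x-Bx\rangle$ for all $x\in H$, $z\in F(B)$;

(d) *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Bx_n\to0$ imply $x\in F(B)$;

(e) a *gradient* if $B=\nabla\varphi$ for a Fréchet differentiable, not necessarily convex, function $\varphi:H\to\mathbb R$.

Nonexpansive gradients include metric projections $P_K$ onto closed convex sets, reflections $2P_K-I$, proximity operators, and self-adjoint operators of norm at most one (see [5]).

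**Lemma 2.1** ([10]). *If $F_1$ is continuous and pseudomonotone, then $x\in VI(F_1,C)$ if and only if $x\in C$ and $\langle F_1y,y-x\rangle\ge0$ for all $y\in C$.*

For a Lipschitz gradient $B=\nabla\varphi$, put
$$D_B(y,x)=\varphi(y)-\varphi(x)-\langle Bx,y-x\rangle=\int_0^1\langle B(x+t(y-x))-Bx,\,y-x\rangle\,dt.$$
This quantity is linear in $B$ and satisfies
$$2|D_B(y,x)|\le\operatorname{Lip}(B)\|y-x\|^2.\tag{2.1}$$
Expanding the definition gives the three-point identity of [8], which does not need convexity:
$$\langle Bx-By,x-z\rangle=D_B(z,x)-D_B(z,y)+D_B(x,y).\tag{2.2}$$

**Lemma 2.2.** *Let $\dim H\ge2$ and let $S:H\to H$ be Lipschitz.*

(a) *If $S$ is not a gradient, there are $p\in H$ and a two-dimensional subspace $V$ such that the mapping $V\ni\xi\mapsto P_VS(p+\xi)$ is differentiable at $0$ with a nonsymmetric derivative.*

(b) *If $S$ is not of the form $\kappa I+\text{constant}$, there are $a,b\in H$ such that $b-a$ and $Sb-Sa$ are linearly independent.*

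*Proof.* (a) Suppose there are no such $p$ and $V$. By Rademacher's theorem, on each two-dimensional subspace $V$ the Lipschitz field $P_VS$ has zero curl almost everywhere. By mollification and Green's theorem, its integral around every triangle in $V$ vanishes. Hence $\varphi(x)=\int_0^1\langle S(tx),x\rangle dt$ satisfies
$$\varphi(y)-\varphi(x)=\int_0^1\langle S(x+t(y-x)),y-x\rangle\,dt$$
for all $x,y$. Thus $S=\nabla\varphi$.

(b) Suppose there are no such points, and assume without loss of generality that $S0=0$. Then $Sx=\kappa(x)x$ for $x\neq0$. For independent $x,y$, the vector $\kappa(x)x-\kappa(y)y$ is a multiple of $x-y$, so $\kappa(x)=\kappa(y)$. Since $\dim H\ge2$, the function $\kappa$ is constant. ∎

**Lemma 2.3.** *Let $E_n\ge0$, $\eta>0$, $M\ge1$, and let $\{\delta_n\}$ be negligible. Suppose that for each $\varepsilon>0$ and all sufficiently large $n$,*
$$E_n\ge\varepsilon\ \Rightarrow\ E_{n+1}\le(1-\eta\beta_n+\delta_n)E_n,\qquad E_n<\varepsilon\ \Rightarrow\ E_{n+1}\le M\varepsilon.$$
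*Then $E_n\to0$.*

*Proof.* Applying (1.5) with $\eta/2$ gives $\sum_{k\le n}(\delta_k-\eta\beta_k)\to-\infty$. Since $1+t\le e^t$, it follows that $E_n<\varepsilon$ infinitely often. Let $K\ge0$ bound the sums in (1.5) for $\eta$. For large $n$, iterate from the last $m<n$ with $E_m<\varepsilon$. This gives $E_n\le Me^K\varepsilon$, and $\varepsilon$ is arbitrary. ∎

The next lemma is the optimality system of total variation denoising [17], written on a half-line.

**Lemma 2.4.** *For every $\{\theta_n\}_{n\ge1}\subset[0,\theta]$ there are $\{\tau_n\}_{n\ge1}\subset[0,\theta]$ and $\{\chi_n\}_{n\ge0}\subset[-1,1]$, with $\chi_0=0$, such that*
$$\theta_n-\tau_n=\chi_n-\chi_{n-1},\qquad\chi_n(\tau_n-\tau_{n+1})=|\tau_{n+1}-\tau_n|\qquad(n\ge1).\tag{2.3}$$

*Proof.* Minimize $\frac12\sum_{n\le N}(\theta_n-\tau_n)^2+\sum_{n<N}|\tau_n-\tau_{n+1}|$ over $\mathbb R^N$. The minimizer is unique. It lies in $[0,\theta]^N$, because truncation to $[0,\theta]$ does not increase the objective. The optimality conditions give the first identity in (2.3) for $n\le N$, with $\chi_0=\chi_N=0$ and $\chi_n\in\partial|\cdot|(\tau_n-\tau_{n+1})$ for $n<N$. The inclusion gives the second identity for $n<N$. Now let $N\to\infty$ along a subsequence on which every coordinate converges. ∎

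## 3. PROPOSED ALGORITHM

**Assumption 3.1.**

**Condition A** (the problem, as in [1]).

1. $C\subset H_1$ is nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear.
2. $T:H_2\to H_2$ is directed and demiclosed at zero.
3. $F_1:H_1\to H_1$ is pseudomonotone and $L_1$-Lipschitz, and
$$\{x_n\}\subset C,\quad x_n\rightharpoonup x\quad\Longrightarrow\quad\|F_1x\|\le\liminf_n\|F_1x_n\|.\tag{3.1}$$
4. $F_2:H_1\to H_1$ is $\alpha$-strongly monotone and $L_2$-Lipschitz.
5. $\Gamma\ne\emptyset$.

The set $\Gamma$ is closed and convex, by Lemma 2.1 and because the fixed point set of a directed mapping is closed and convex [5]. Hence (1.2) has exactly one solution $p$.

**Condition B** (the parameters). The sequence $\{\beta_n\}$ is as in Section 2, $\lambda_1>0$, $\mu\in(0,1)$, $r,s\in(0,2)$, and $0<\inf_k s_k\le s_n\le s$. Each $S_n:H_1\to H_1$ is nonexpansive, $\theta_n\in[0,1]$, and $e_n\in H_1$ satisfies $\|e_n\|=o(\beta_n)$.

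Define
$$\frac1\rho=\frac r{2-r}+\frac s{2-s},\qquad\theta^*=\frac{2\rho}{1+2\rho+\sqrt{1+8\rho}}.\tag{3.2}$$
For $\theta\in(0,1)$, the inequality $\theta<\theta^*$ is equivalent to $\theta(1+\theta)<\rho(1-\theta)^2$. This is the relation between inertia and relaxation known from the weak convergence theory for $S_n=I$ [4, 14].

**Condition C** (the inertial step). For some $\theta\in(0,\theta^*)$, one of the following holds.

**(C1)** There are gradients $B_n$ with $\operatorname{Lip}(B_n)\le\theta$ such that
$$\delta_n:=\operatorname{Lip}(\theta_nS_n-B_n)^2+\operatorname{Lip}(B_{n+1}-B_n)$$
is negligible.

**(C2)** Each $\theta_nS_n$ has the form $\kappa_nI+\text{constant}$, with $-\theta\frac{1-\theta}{1+\theta}\le\kappa_n\le\theta$.

**Algorithm 3.2.** Choose $x_0,x_1\in H_1$. For $n\ge1$, do the following.

**Step 1.** Compute
$$w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1})+e_n,\qquad q_n=(T-I)Aw_n,\qquad y_n=w_n+\gamma_nA^*q_n.$$
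Here $\gamma_n=1$ if $q_n=0$. Otherwise $\gamma_n\le r\|q_n\|^2/\|A^*q_n\|^2$, and the choices are made so that $\inf_n\gamma_n>0$.

**Step 2.** Compute
$$z_n=P_C(y_n-\lambda_nF_1y_n),\qquad b_n=y_n-z_n-\lambda_n(F_1y_n-F_1z_n),\qquad v_n=y_n-\omega_nb_n,$$
where $\omega_n=\langle y_n-z_n,b_n\rangle/\|b_n\|^2$, or $\omega_n=0$ if $b_n=0$. Set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|y_n-z_n\|}{\|F_1y_n-F_1z_n\|}\Big\},$$
or $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

**Step 3.** Compute
$$u_n=(1-s_n)y_n+s_nv_n,\qquad x_{n+1}=u_n-\beta_nF_2v_n.$$

**Remark 3.1.**

1. Since $T$ is directed,
$$\langle A^*q_n,p-w_n\rangle\ge\|q_n\|^2.\tag{3.3}$$
So $q_n\ne0$ implies $A^*q_n\ne0$. The largest permitted $\gamma_n$ is at least $r/\|A\|^2$, so it is a valid choice, and computing it does not require $\|A\|$.
2. Step 2 is the projection and contraction step of He [12], in the adaptive form used in [1].
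3. The method of [1] is the special case $r=s=1$, $\theta_n=0$, in which the whole safeguarded inertial term is placed in $e_n$. Condition (C1) then holds with $B_n=0$. We read the step size in [1, (3.4)] with squared norms, as it is used in [1, (4.4)]. The relation $L_2^2<2\alpha$, which is used in [1, (4.13)], is not needed here.
4. For $r=s=1$ we have $\theta^*=\sqrt5-2$, and $\theta^*\to1$ as $r,s\to0$.

## 4. CONVERGENCE ANALYSIS

In this section Assumption 3.1 is in force. We write
$$d_n=x_n-x_{n-1},\qquad a_n=\|x_n-p\|^2,\qquad G_n=\|w_n-p\|^2-\|u_n-p\|^2.$$
The letters $c$ and $M$ denote positive constants independent of $n$, which may change from line to line. The first two lemmas follow the standard arguments used in [1].

**Lemma 4.1.** *For all large $n$, we have $\|v_n-p\|\le\|w_n-p\|$ and*
$$G_n\ge\rho\|u_n-w_n\|^2,\qquad G_n\ge c\big(\|q_n\|^2+\|y_n-w_n\|^2+\|v_n-y_n\|^2+\|z_n-y_n\|^2\big).\tag{4.1}$$

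*Proof.* The choice of $\gamma_n$ gives $\|y_n-w_n\|^2\le r\gamma_n\|q_n\|^2$. With (3.3), this yields
$$\|w_n-p\|^2-\|y_n-p\|^2\ge(2-r)\gamma_n\|q_n\|^2\ge\frac{2-r}r\|y_n-w_n\|^2.\tag{4.2}$$

The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L_1\}$, so $\lambda_n/\lambda_{n+1}\to1$. Fix $\mu'\in(\mu,1)$. For large $n$ we have $\lambda_n\|F_1y_n-F_1z_n\|\le\mu'\|y_n-z_n\|$. Therefore
$$\omega_n\ge0,\qquad\|v_n-y_n\|\ge\frac{1-\mu'}{1+\mu'}\|y_n-z_n\|.\tag{4.3}$$

The projection inequality and Lemma 2.1 give $\langle z_n-p,b_n\rangle\ge0$. Hence $\langle y_n-p,y_n-v_n\rangle\ge\|y_n-v_n\|^2$. It follows that $\|v_n-p\|\le\|y_n-p\|$ and
$$\|y_n-p\|^2-\|u_n-p\|^2\ge s_n(2-s_n)\|v_n-y_n\|^2\ge\frac{2-s}s\|u_n-y_n\|^2.\tag{4.4}$$
Add (4.2) and (4.4). The first bound in (4.1) follows from the Cauchy–Schwarz inequality and (3.2). The second follows from (4.3) and the lower bounds on $\gamma_n$ and $s_n$. ∎

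**Lemma 4.2.** *If $w_n\rightharpoonup\bar x$ and $G_n\to0$ along a subsequence, then $\bar x\in\Gamma$.*

*Proof.* All limits are taken along the subsequence. By (4.1), $q_n\to0$, so $A\bar x\in F(T)$. Also $y_n-z_n\to0$ and $z_n\rightharpoonup\bar x$, so $\bar x\in C$. If $F_1\bar x=0$, we are done. Otherwise $\liminf\|F_1z_n\|>0$ by (3.1).

Fix $y\in C$. The projection inequality gives $\lambda_n\langle F_1y_n,y-z_n\rangle\ge\langle y_n-z_n,y-z_n\rangle$. Since $F_1$ is Lipschitz,
$$\varepsilon_n:=\max\{0,\langle F_1z_n,z_n-y\rangle\}\to0.$$
The points $y^n=y+\varepsilon_nF_1z_n/\|F_1z_n\|^2$ converge strongly to $y$ and satisfy $\langle F_1z_n,y^n-z_n\rangle\ge0$. By pseudomonotonicity, $\langle F_1y^n,y^n-z_n\rangle\ge0$. In the limit, $\langle F_1y,y-\bar x\rangle\ge0$, and Lemma 2.1 applies. ∎

The next lemma absorbs the gradient part of the inertial term into an energy. Only the square of the remaining part enters the estimate.

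**Lemma 4.3.** *There are numbers $t_n\in[\frac12,\frac1{1-\theta}]$, a negligible sequence $\{\delta_n\}$, a sequence $\zeta_n\to0$, and numbers $E_n$ with*
$$c(a_n+\|d_n\|^2)\le E_n\le M(a_n+\|d_n\|^2),\tag{4.5}$$
*such that, for all large $n$,*
$$E_{n+1}\le(1+M\delta_n)E_n-c(G_n+\|d_n\|^2)-2t_{n+1}\beta_n\langle F_2x_n,x_n-p\rangle+\beta_n\zeta_n(1+E_n).\tag{4.6}$$

*Proof.* **Weights.** Under (C1), take $B_n,\delta_n$ from that condition and put $t_n=1$.

Under (C2), put $B_n=\kappa_nI$ and $\delta_n=0$. As in [4], define
$$t_n=1+\kappa_n+\kappa_n\kappa_{n+1}+\cdots,\qquad\text{so that}\qquad t_n=1+\kappa_nt_{n+1}.$$
The interval $[\frac1{1+\theta},\frac1{1-\theta}]$ contains $1$ and is invariant under each map $t\mapsto1+\kappa_nt$. It therefore contains every $t_n$, which means $|t_n-1|\le\theta t_n$.

Write $\ell_n=\operatorname{Lip}(B_n)\le\theta$ and $D_n=D_{B_n}$. In both cases,
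$$t_{n+1}\ell_n\le\theta t_n,\tag{4.7}$$
$$(t_{n+1}-t_n)a_n+2t_{n+1}D_n(p,x_n)-2t_{n+2}D_{n+1}(p,x_n)\le\delta_na_n.\tag{4.8}$$
Under (C1), inequality (4.8) follows from (2.1) for $B_n-B_{n+1}$. Under (C2), its left side is zero, since $2D_n(p,x_n)=\kappa_na_n$.

**Energy.** Since $\theta<\theta^*$, we can choose $k$ with
$$\frac{\theta(1+\theta)}{1-\theta}<k<\rho(1-\theta).\tag{4.9}$$
Put
$$E_n=t_n(a_n+k\|d_n\|^2)-2t_{n+1}D_n(p,x_{n-1}).$$
By (2.1) and (4.7), the last term has absolute value at most $\theta t_n(\sqrt{a_n}+\|d_n\|)^2$. The quadratic form $X^2+kY^2-\theta(X+Y)^2$ is positive definite, because $1-\theta>0$ and its determinant is $k(1-\theta)-\theta>0$. This proves (4.5).

**Error terms.** Let $n$ be large. Set
$$m_n=B_nx_n-B_nx_{n-1},\quad\hat e_n=w_n-x_n-m_n,\quad N_n=\sqrt{E_n},\quad Q_n=\sqrt{G_n+\|d_n\|^2},$$
$$\Xi_n=\big(\sqrt{\delta_n}\,N_n+\beta_n(1+N_n)\big)Q_n+(\|e_n\|+\beta_n^2)(1+E_n).$$
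Then $\|\hat e_n\|\le\sqrt{\delta_n}\|d_n\|+\|e_n\|$. Since $\{\delta_n\}$ and $\{e_n\}$ are bounded, (4.5) and Lemma 4.1 give these bounds:

- $m_n$, $\hat e_n$, $w_n-p$, $u_n-p$ and $v_n-p$ have norm at most $M(N_n+\|e_n\|)$;
- $u_n-x_n$ and $v_n-x_n$ have norm at most $M(Q_n+\|e_n\|)$;
- $\|F_2v_n\|\le M(1+N_n)$.

In particular,
$$\begin{aligned}|\langle F_2v_n,u_n-p\rangle-\langle F_2x_n,x_n-p\rangle|&\le\|F_2v_n\|\|u_n-x_n\|+L_2\|v_n-x_n\|\sqrt{a_n}\\&\le M(1+N_n)(Q_n+\|e_n\|).\end{aligned}$$
Expanding $x_{n+1}=u_n-\beta_nF_2v_n$, we obtain
$$a_{n+1}\le\|w_n-p\|^2-G_n-2\beta_n\langle F_2x_n,x_n-p\rangle+M\Xi_n,\qquad\|d_{n+1}\|^2\le\|u_n-x_n\|^2+M\Xi_n.$$
Now $w_n-p=(x_n+m_n-p)+\hat e_n$ and $u_n-x_n=(u_n-w_n+m_n)+\hat e_n$. Deleting $\hat e_n$ changes each squared norm by at most $M(N_n+\|e_n\|)\|\hat e_n\|\le M\Xi_n$.

**Main terms.** By (2.1) and (2.2),
$$\|x_n+m_n-p\|^2\le a_n+2D_n(p,x_n)-2D_n(p,x_{n-1})+\ell_n(1+\theta)\|d_n\|^2.$$
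By convexity of the squared norm and (4.1),
$$\|u_n-w_n+m_n\|^2\le\frac{\|u_n-w_n\|^2}{1-\theta}+\frac{\|m_n\|^2}\theta\le\frac{G_n}{\rho(1-\theta)}+\ell_n\|d_n\|^2.$$
Insert these estimates into the definition of $E_{n+1}$ and use (4.7) and (4.8):
$$\begin{aligned}E_{n+1}-E_n\le{}&\delta_na_n-t_{n+1}\Big(1-\frac k{\rho(1-\theta)}\Big)G_n-t_n\big(k(1-\theta)-\theta(1+\theta)\big)\|d_n\|^2\\&-2t_{n+1}\beta_n\langle F_2x_n,x_n-p\rangle+M\Xi_n.\end{aligned}$$
By (4.9), the terms in $G_n$ and $\|d_n\|^2$ add up to at most $-2cQ_n^2$ for some $c>0$. Young's inequality gives
$$M\Xi_n\le cQ_n^2+M'\delta_nE_n+M'(\|e_n\|+\beta_n^2)(1+E_n).$$
Since $\|e_n\|+\beta_n^2=o(\beta_n)$, this proves (4.6). ∎

**Theorem 4.4.** *Under Assumption 3.1, every sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to the solution $p$ of (1.2).*

*Proof.* Fix $c,M$ for which (4.5) and (4.6) hold, and put $\eta=\alpha/(2M)$. We verify the hypotheses of Lemma 2.3 with the negligible sequence $\{M\delta_n\}$. Let $\varepsilon>0$.

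If $n$ is large and $E_n<\varepsilon$, then (4.6) and $\beta_n\to0$ give $E_{n+1}\le(2+M\sup_j\delta_j)\varepsilon$.

Suppose next that, for infinitely many $n$,
$$E_n\ge\varepsilon\qquad\text{and}\qquad E_{n+1}>(1-\eta\beta_n+M\delta_n)E_n.$$
Along these indices, (4.6) and strong monotonicity give
$$\frac{c(G_n+\|d_n\|^2)}{\beta_nE_n}+2t_{n+1}\Big(\frac{\alpha a_n}{E_n}+\Psi_n\Big)\le\eta+o(1),\qquad\Psi_n:=\frac{\langle F_2p,x_n-p\rangle}{E_n}.\tag{4.10}$$
By (4.5), $\Psi_n=O(E_n^{-1/2})$, which is bounded. Hence $(G_n+\|d_n\|^2)/E_n\to0$, and (4.5) gives $\liminf a_n/E_n\ge1/M$.

Pass to a further subsequence on which either $E_n\to\infty$, or $E_n$ is bounded and $x_n\rightharpoonup\bar x$. In the first case $\Psi_n\to0$. In the second case $G_n\to0$ and $d_n\to0$, so $w_n\rightharpoonup\bar x$. Then $\bar x\in\Gamma$ by Lemma 4.2, and $\liminf\Psi_n\ge0$ by (1.2).

Since $2t_{n+1}\ge1$, in both cases the left side of (4.10) has lower limit at least $\alpha/M=2\eta$. This is a contradiction.

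Lemma 2.3 now gives $E_n\to0$, and so $x_n\to p$. ∎

**Corollary 4.5.** *Under Conditions A and B, $x_n\to p$ in each of the following cases.*

(a) *The sequence $\{\theta_n^2\}$ is negligible. This holds, for example, if $\theta_n=o(\sqrt{\beta_n})$ or $\sum\theta_n^2<\infty$.*

(b) *$S_n=S$ is a gradient and (1.6) holds for some $\theta\in(0,\theta^*)$. This covers every constant or monotone sequence in $[0,\theta]$.*

*Proof.* Condition (C1) holds with $B_n=0$ in (a), and with $B_n=\tau_nS$ in (b). For a monotone sequence take $\tau_n=\theta_n$. ∎

## 5. EXAMPLES AND NECESSITY OF THE CONDITIONS

Fix $H_1$, $\{\beta_n\}$, $r$, $s$, $\lambda_1$ and $\mu$.

**Definition 5.1.** A *standard run* of Algorithm 3.2 uses $e_n=0$, $s_n=s$ and the largest permitted $\gamma_n$. A choice of $\{\theta_n\}$ and $\{S_n\}$ is *admissible* if the standard run converges strongly to the solution of (1.2) for all data $(H_2,C,A,T,F_1,F_2)$ satisfying Condition A and all $x_0,x_1\in H_1$.

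All our counterexamples have $H_2=C=H_1$, $A=I$ and $F_1=0$. A standard run then reduces to (1.3) followed by
$$y_n=w_n+r(Tw_n-w_n),\qquad x_{n+1}=y_n-\beta_nF_2y_n.\tag{5.1}$$

### 5.1. The admissible mappings

We rule out convergence by producing cycles. Cycles were used for the same purpose for the heavy ball method in [11].

**Lemma 5.1.** *Let $S$ be nonexpansive. Let $\{\theta_n\}\subset[0,1]$ and a nonconstant sequence $\{\bar x_n\}\subset H_1$ be $N$-periodic. Put*
$$\bar w_n=\bar x_n+\theta_n(S\bar x_n-S\bar x_{n-1}),\qquad g_n=\bar w_n-\bar x_{n+1}.$$
*Suppose that $\bar w_1,\dots,\bar w_N$ are distinct and that, for some $p\in H_1$,*
$$\|g_n\|^2<r\langle g_n,\bar w_n-p\rangle\qquad(1\le n\le N).\tag{5.2}$$
*Then $\{\theta_n\}$ is not admissible for $S_n=S$.*

*Proof.* Choose disjoint closed balls $U_n$ of radius $\varepsilon$ about $\bar w_n$, $1\le n\le N$. For small $\varepsilon$, the norm $\|w-\bar x_{n+1}\|$ is bounded away from zero on $U_n$, and
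$$\|w-\bar x_{n+1}\|^2<r\langle w-\bar x_{n+1},w-p\rangle\qquad(w\in U_n).$$
In particular, $p\notin U_n$.

Define $Tw=w-(w-\bar x_{n+1})/r$ on $U_n$, and $Tw=p$ outside the balls. Then $T$ is directed and $F(T)=\{p\}$. A sequence along which $w-Tw\to0$ is eventually outside the balls, and so converges to $p$. Thus $T$ is demiclosed at zero.

Take $F_2x=\nu(x-p)$, where $\nu>0$ and $\nu\max_n\|\bar x_n-p\|\le\varepsilon/3$. Start from $\bar x_0,\bar x_1$. If $x_{n-1},x_n$ are within $\varepsilon/3$ of $\bar x_{n-1},\bar x_n$, then $\|w_n-\bar w_n\|\le\varepsilon$. So (5.1) gives $y_n=\bar x_{n+1}$ and $\|x_{n+1}-\bar x_{n+1}\|\le\beta_n\varepsilon/3$. By induction, $x_n-\bar x_n\to0$. Hence $\{x_n\}$ does not converge. ∎

**Theorem 5.2.** *Let $\dim H_1\ge2$, and let $S_n=S$ be nonexpansive.*

(a) *If $S$ is a gradient, every constant parameter in $(0,\theta^*)$ is admissible. Otherwise no constant parameter in $(0,1)$ is admissible.*

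(b) *If $S=\kappa I+\text{constant}$, there is $\theta_0>0$ such that every sequence in $[0,\theta_0]$ is admissible. Otherwise the sequence $\theta,0,\theta,0,\dots$ is inadmissible for every $\theta\in(0,1]$.*

*Proof.* (a) The first assertion is Corollary 4.5(b). Suppose that $S$ is not a gradient, and let $\theta\in(0,1)$. Take $p$ and $V$ from Lemma 2.2(a), and let $B$ be the derivative given there.

Since $\|B\|\le1$, the operator $L=I-\theta B$ on $V$ has positive definite symmetric part $L_+$. Its skew part $L_-$ is nonzero. Choose a basis $a,b$ of $V$ that is orthonormal for $\langle L_+\cdot,\cdot\rangle$, ordered so that $m:=-\langle L_-b,a\rangle>0$. The ellipse $\xi(t)=a\cos t+b\sin t$ then satisfies
$$\langle L\xi'(t),\xi(t)\rangle=-m\qquad\text{for all }t.$$

Let $h=2\pi/N$, $\xi_n=\xi(nh)$ and $\bar x_n=p+\sigma\xi_n$, where $\sigma>0$. Because $S$ is nonexpansive, $g_n$ and $\bar w_n-\bar x_n$ are $O(\sigma h)$, uniformly in $n$, $N$ and $\sigma$. For fixed $N$,
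$$\lim_{\sigma\to0}\frac{\langle g_n,\bar x_n-p\rangle}{\sigma^2}=\langle\theta B(\xi_n-\xi_{n-1})-(\xi_{n+1}-\xi_n),\xi_n\rangle=mh+O(h^2).$$
Thus (5.2) holds if we first take $N$ large and then $\sigma$ small.

It remains to check that the $\bar w_n$ are distinct. Let $\Lambda_h$ be the linear map of $V$ with $\Lambda_h\xi(t)=\xi(t-h)$. As $\sigma\to0$,
$$\sigma^{-1}P_V(\bar w_n-p)\to\big(I+\theta B(I-\Lambda_h)\big)\xi_n.$$
The operator on the right is invertible for large $N$, since $\Lambda_h\to I$. So $\bar w_1,\dots,\bar w_N$ are distinct for small $\sigma$, and Lemma 5.1 applies.

(b) If $S=\kappa I+\text{constant}$, then $|\kappa|\le1$. Fix $\theta\in(0,\theta^*)$ and put $\theta_0=\theta(1-\theta)/(1+\theta)$. Every sequence in $[0,\theta_0]$ satisfies (C2), so Theorem 4.4 applies.

Otherwise, take $a,b$ from Lemma 2.2(b). Let $\bar x_n=b$ for odd $n$ and $\bar x_n=a$ for even $n$. The vectors
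$$g_1=b-a+\theta(Sb-Sa),\qquad g_2=a-b$$
are independent, and $\bar w_1-\bar w_2=g_1\ne0$. Choose $z$ with $\langle g_1,z\rangle=\langle g_2,z\rangle=1$. Then (5.2) holds for $p=-Kz$ with $K$ large, and Lemma 5.1 applies. ∎

### 5.2. The admissible sequences

Let $\dim H_1=\infty$. Identify a closed subspace of $H_1$ with $\mathbb Ru\oplus\ell_2\oplus\ell_2$, where $\|u\|=1$. For $\xi=(\xi^1,\xi^2)\in\mathbb R^2$ and $f\in\ell_2$, write $\xi\otimes f=(\xi^1f,\xi^2f)\in\ell_2\oplus\ell_2$.

For a linear isometry $B$ of $\mathbb R^2$, let $S_B$ be the linear operator with $S_B(\xi\otimes f)=B\xi\otimes f$ that vanishes on the orthogonal complement of $\ell_2\oplus\ell_2$. It has norm one. We use
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
The operator $S_Z$ is self-adjoint, so it is a gradient.

For a bounded nonnegative sequence $\{\delta_n\}_{n\ge1}$, put $\tilde\delta_n=\sum_{k\ge1}2^{-|n-k|}\delta_k$ for $n\ge0$. Then
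$$\delta_n\le\tilde\delta_n,\qquad\tilde\delta_{n\pm1}\le2\tilde\delta_n,\qquad\sum_{k=m}^n\tilde\delta_k\le3\sum_{k=m}^n\delta_k+4\sup_k\delta_k.\tag{5.3}$$

The next lemma starts from a planar path that gains about $c\delta_n$ from the inertial term at step $n$. It converts this path into an unbounded run.

**Lemma 5.3.** *Let $\{\theta_n\}\subset[0,1]$, let $B\in\{J,Z\}$, and let $\{\delta_n\}$ be bounded, nonnegative and not negligible. Suppose that for every small $c>0$ there is $\{\xi_n\}_{n\ge0}\subset\mathbb R^2$ with*
$$\|\xi_n\|=1+O(c),\qquad\langle B\xi_n,\xi_n\rangle=O(c),\qquad\|\xi_{n+1}-\xi_n\|^2=O(c^2\tilde\delta_n)\qquad(n\ge0),\tag{5.4}$$
$$\langle\theta_nB(\xi_n-\xi_{n-1})-(\xi_{n+1}-\xi_n),\xi_n\rangle=c\delta_n+O(c^2\tilde\delta_n)\qquad(n\ge1),\tag{5.5}$$
*where the implied constants do not depend on $n$ or $c$. Then some problem satisfying Condition A has an unbounded standard run with $S_n=S_B$.*

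*Proof.* Since $\{\delta_n\}$ is bounded and not negligible, there are $\eta\in(0,1]$ and indices $m_j\le n_j$, with $m_j$ strictly increasing, such that
$$\sum_{k=m_j}^{n_j}(\delta_k-\eta\beta_k)\ge j.\tag{5.6}$$
Put $\nu_n=c^2\beta_n$ and $\Delta_n=\tilde\delta_n+\tilde\beta_n$. The sequence $\{\Delta_n\}$ is bounded. Below, $c$ is sufficiently small, and all implied constants are independent of $n$, of $c$, and of the sequence $\{h_n\}$ chosen next.

**Step 1: the trajectory.** Choose a strictly decreasing null sequence $\{\hat h_n\}\subset(0,\frac12]$ with $\hat h_n\ge8\nu_n/r$ and $\hat h_{m_j}\ge1/(4j)$. This is possible when $32c^2\le r$. Define
$$h_0=h_1=\hat h_1,\qquad h_{n+1}=\max\{h_n-\nu_n,\hat h_{n+1}\}.$$
For $n\ge1$ we have $h_n\ge\hat h_n$ and $0<h_n-h_{n+1}\le\nu_n$. Since $\sum\nu_n=\infty$, also $h_n\to0$.

Let $\{\mathbf e_n\}_{n\ge0}$ be an orthonormal basis of $\ell_2$, and put
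$$f_0=\mathbf e_0,\qquad f_n=\sqrt{1-\nu_n}\,f_{n-1}+\sqrt{\nu_n}\,\mathbf e_n.$$
These are unit vectors with $\langle f_{n\pm1},f_n\rangle=1+O(c^2\Delta_n)$. Each coordinate of $f_n$ tends to zero because $\sum\nu_n=\infty$. Thus $f_n\rightharpoonup0$.

Set $R_0=R_1=1$ and $\sigma_0=0$. For $n\ge1$, define
$$R_{n+1}=e^{\sigma_n}R_n,\qquad\sigma_n=c\delta_n-c^{3/2}\Delta_n+3c^{3/2}\beta_n\iota_n,$$
where $\iota_n=1$ if $R_n^2\le ch_n$, and $\iota_n=0$ otherwise. Note that $\sigma_n=O(c\Delta_n)$. Finally, put
$$X_n=R_n\,\xi_n\otimes f_n,\qquad x_n=h_nu+X_n,\qquad F_2x=c^2(x-u).$$

Define $w_n$ by (1.3), and define $y_n$ by $x_{n+1}=y_n-\beta_nF_2y_n$. Explicitly,
$$w_n=h_nu+W_n,\qquad y_n=(h_n-\pi_n)u+Y_n,$$
where
$$W_n=X_n+\theta_nS_B(X_n-X_{n-1}),\qquad Y_n=\frac{X_{n+1}}{1-\nu_n},\qquad\pi_n=\frac{h_n-h_{n+1}+\nu_n(1-h_n)}{1-\nu_n}.$$

**Step 2: the key inequality.** We claim that
$$\langle w_n-y_n,w_n\rangle\ge r^{-1}\|w_n-y_n\|^2.\tag{5.7}$$
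We have $\nu_n/2\le\pi_n\le4\nu_n\le rh_n/2$. So the component along $u$ satisfies
$$\pi_nh_n-r^{-1}\pi_n^2\ge\tfrac14c^2\beta_nh_n.\tag{5.8}$$

For the other component, (5.3), (5.4) and the estimates on $\sigma_n$ and $f_n$ give
$$\|X_{n\pm1}-X_n\|^2=R_n^2\,O(c^2\Delta_n),\qquad\|Y_n-X_{n+1}\|=R_n\,O(c^2\beta_n).$$
Hence $\|W_n-Y_n\|^2$ and $\|W_n-X_n\|^2$ are both $R_n^2\,O(c^2\Delta_n)$. Consequently,
$$\begin{aligned}\frac{\langle W_n-Y_n,W_n\rangle}{R_n^2}&=\frac{\langle\theta_nS_B(X_n-X_{n-1})-(X_{n+1}-X_n),X_n\rangle}{R_n^2}+O(c^2\Delta_n)\\&=\langle\theta_nB(\xi_n-\xi_{n-1})-(\xi_{n+1}-\xi_n),\xi_n\rangle+\theta_n(1-e^{-\sigma_{n-1}})\langle B\xi_{n-1},\xi_n\rangle\\&\qquad-(e^{\sigma_n}-1)\langle\xi_{n+1},\xi_n\rangle+O(c^2\Delta_n)\\&=c\delta_n-\sigma_n+O(c^2\Delta_n).\end{aligned}$$
The last line uses (5.5), together with $\langle B\xi_{n-1},\xi_n\rangle=O(c)$ and $\langle\xi_{n+1},\xi_n\rangle=1+O(c)$, which follow from (5.4).

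For small $c$, the term $c^{3/2}\Delta_n$ in $c\delta_n-\sigma_n$ dominates all terms of order $c^2\Delta_n$. Therefore
$$\langle W_n-Y_n,W_n\rangle-r^{-1}\|W_n-Y_n\|^2\ge-3c^{3/2}\beta_n\iota_nR_n^2\ge-3c^{5/2}\beta_nh_n.$$
Adding (5.8) proves (5.7), provided $12\sqrt c\le1$.

**Step 3: the mapping $T$.** The points $w_n$, $n\ge1$, are distinct and nonzero, as their components along $u$ show. Also $y_n\ne w_n$, since $\pi_n>0$. Define
$$Tw_n=w_n-(w_n-y_n)/r,\qquad Tw=0\ \text{ at all other points}.$$
Then $F(T)=\{0\}$, and $T$ is directed by (5.7).

For small $c$ we have $\|w_n\|\ge R_n/2$. So $R_n$ and $R_{n-1}$ are bounded along any bounded subsequence of $\{w_n\}$. Since $h_n\to0$ and $f_n\rightharpoonup0$, such a subsequence converges weakly to $0$.

Now suppose that $z^i\rightharpoonup z$ and $z^i-Tz^i\to0$. If infinitely many $z^i$ lie outside $\{w_n\}$, those terms tend to $0$, so $z=0$. Otherwise $z^i=w_{n(i)}$ for large $i$. Each $w_n$ has a nonzero residual, so $n(i)\to\infty$, and again $z=0$. Thus $T$ is demiclosed at zero. Condition A holds, and by (5.1) the sequence $\{x_n\}$ is a standard run.

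**Step 4: unboundedness.** Assume $6\sqrt c\le\eta$. By (5.3), there is $K\ge0$ such that for all $1\le m\le n$,
$$\sum_{k=m}^n\sigma_k\ge\frac c2\sum_{k=m}^n\big(\delta_k-\eta(1-\iota_k)\beta_k\big)-K.\tag{5.9}$$
Given $n$, let $m\le n$ be the last index with $\iota_m=0$. It exists because $\iota_1=0$. Then $R_m^2>ch_m\ge ch_n$. If $m<n$, inequality (5.9) on $[m,n-1]$ gives $R_n^2\ge R_m^2e^{-c\eta-2K}$. In either case,
$$R_n^2\ge c_1h_n,\qquad c_1:=ce^{-c\eta-2K}.$$
Combining this with (5.6) and (5.9), we obtain
$$R_{n_j+1}^2\ge c_1h_{m_j}e^{cj-2K}\ge\frac{c_1}{4j}e^{cj-2K}\to\infty.$$
So $\{x_n\}$ is unbounded. ∎

**Theorem 5.4.** *Let $\dim H_1=\infty$ and $\{\theta_n\}\subset[0,1]$. The following are equivalent.*

(i) *$\{\theta_n\}$ is admissible for every sequence $\{S_n\}$ of nonexpansive mappings.*

(ii) *For $S_n=S_J$, every standard run on every problem satisfying Condition A is bounded.*

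(iii) *$\{\theta_n^2\}$ is negligible.*

*Proof.* Corollary 4.5(a) gives (iii)⇒(i), and (i)⇒(ii) is immediate.

Suppose that $\delta_n=\theta_n^2$ is not negligible. Put $\phi_n=c\sum_{k=1}^n\theta_k$ and $\xi_n=(\cos\phi_n,\sin\phi_n)$. Then (5.4) holds with $B=J$. The left side of (5.5) equals
$$\theta_n\sin(c\theta_n)+1-\cos(c\theta_{n+1})=c\delta_n+O(c^2\tilde\delta_n).$$
By Lemma 5.3, (ii) fails. ∎

**Theorem 5.5.** *Let $\dim H_1=\infty$, $0<\theta<\theta^*$ and $\{\theta_n\}\subset[0,\theta]$. The following are equivalent.*

(i) *$\{\theta_n\}$ is admissible for $S_n=S$ whenever $S$ is a nonexpansive gradient.*

(ii) *For $S_n=S_Z$, every standard run on every problem satisfying Condition A is bounded.*

(iii) *Condition (1.6) holds.*

*Proof.* Corollary 4.5(b) gives (iii)⇒(i). Since $S_Z$ is a gradient, (i)⇒(ii).

Suppose that (iii) fails, and take $\tau_n,\chi_n$ from Lemma 2.4. Then the bounded sequence
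$$\delta_n=(\theta_n-\tau_n)^2+|\tau_{n+1}-\tau_n|$$
is not negligible. With $\chi_{-1}=0$ and $\tau_0=\tau_1$, put
$$\xi_n=\Big(\sqrt{\tfrac12+c\tau_n\chi_{n-1}+c\chi_n},\ \sqrt{\tfrac12+c\tau_n\chi_{n-1}-c\chi_n}\Big).$$
Then $\|\xi_n\|^2=1+2c\tau_n\chi_{n-1}$ and $\langle Z\xi_n,\xi_n\rangle=2c\chi_n$. Moreover,
$$\|\xi_{n+1}-\xi_n\|=O(c)\big(|\chi_{n+1}-\chi_n|+|\chi_n-\chi_{n-1}|+|\tau_{n+1}-\tau_n|\big).$$
By (2.3), (5.3) and $|\tau_{n+1}-\tau_n|\le1$, this gives (5.4) with $B=Z$.

Since $Z$ is symmetric, the left side of (5.5) equals
$$\frac{\theta_n}2\big(\langle Z\xi_n,\xi_n\rangle-\langle Z\xi_{n-1},\xi_{n-1}\rangle\big)-\frac12\big(\|\xi_{n+1}\|^2-\|\xi_n\|^2\big)+O(c^2\tilde\delta_n).$$
By (2.3), the main term is
$$\begin{aligned}c\big[\theta_n(\chi_n-\chi_{n-1})-\tau_{n+1}\chi_n+\tau_n\chi_{n-1}\big]&=c\big[(\theta_n-\tau_n)(\chi_n-\chi_{n-1})+(\tau_n-\tau_{n+1})\chi_n\big]\\&=c\delta_n.\end{aligned}$$
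By Lemma 5.3, (ii) fails. ∎

In the two examples below, $\dim H_1=\infty$, $\beta_n=(n+1)^{-b}$ with $0<b\le1$, $0<\theta<\theta^*$, and $a\ge0$.

**Example 5.1.** Let $\theta_n=\theta n^{-a}$. This sequence is monotone, so it is admissible for every fixed nonexpansive gradient. By Theorem 5.4, it is admissible for all nonexpansive mappings if and only if $a>b/2$.

**Example 5.2.** Let $\theta_n=\frac\theta2\big(1+(-1)^nn^{-a}\big)$. This sequence satisfies (C2) for $S=I$, whatever the value of $a$. It is admissible for every fixed nonexpansive gradient if and only if $a>b/2$.

Indeed, if $a>b/2$, then (1.6) holds with $\tau_n=\theta/2$. Conversely, for any $\{\tau_n\}\subset[0,\theta]$, the sequence $\delta_n$ in (1.6) satisfies
$$3(\delta_n+\delta_{n+1})\ge|\theta_{n+1}-\theta_n|^2\ge\tfrac14\theta^2n^{-2a}.$$
If $2a\le b$, it follows that $\sum_{k\le n+1}\delta_k\ge\frac{\theta^2}{24}\sum_{k\le n}\beta_k$. So $\{\delta_n\}$ is not negligible, and Theorem 5.5 applies.

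## 6. CONCLUSION

Theorem 4.4 extends the strong convergence theorem of [1] to modified inertial steps that are not truncated. In dimension at least two, the nonexpansive mappings that admit a constant parameter in $(0,1)$ are exactly the gradients. In infinite dimension, Theorem 5.4 identifies all sequences in $[0,1]$ that are admissible for the whole nonexpansive class. Theorem 5.5 does the same for the gradient class when $\sup_n\theta_n<\theta^*$. When either condition fails, one fixed linear operator already produces an unbounded run.

We have not characterized the admissible sequences in finite dimension, or for gradients when $\sup_n\theta_n\ge\theta^*$.
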